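# Universality without symmetries in scrambling Quantum Reservoir Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scrambling quantum reservoirs are commonly modeled by unitary designs, and within this model symmetries have been argued to be necessary to escape exponential concentration. A reservoir, however, applies the same unitary at every step. We ask what a scrambler without symmetries can compute after running for a long time, and find that it can imitate any reservoir. For every $k$, every erase-and-write reservoir is reproduced, at full signal strength and from any initial state, by all but an exponentially small fraction of a suitable exact unitary $k$-design. The price is one input qubit held in a pure state, a factor of order $k$ in the number of qubits, and a washout time exponential in $k$. We prove that, as $k$ grows, biased inputs and both overheads are unavoidable. In particular, the series discrimination task introduced to illustrate the need for symmetries takes $2^{\Theta(k)}$ steps with the best $k$-design. On $n$ qubits, it can be solved efficiently without symmetries exactly when $k=O(\log n)$.

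---

*Introduction —* Quantum reservoir computing (QRC) feeds a time series into a fixed quantum system and trains only a linear combination of measured observables [1]. Chaotic reservoirs perform well when measurements are ideal [2]. With finitely many measurements they can fail, because their outputs become exponentially close, in the number of qubits, to input-independent values.

Sannia, Giorgi and Zambrini [3] studied this exponential concentration by identifying scrambling with sampling from a unitary 2-design [4]. They showed that symmetries protect certain observables, and concluded in their Corollary 1 that an efficient scrambling reservoir must have symmetries. Their average over the unitary holds the incoming state fixed. This is exact at the first step, or if the unitary is redrawn at every step. In a reservoir, however, the incoming state was produced by the same unitary.

Xiong *et al.* [5] accounted for this dependence and proved concentration at step $t$ for $2t$-designs. Wang [6] derived the temporal kernel of a reused Haar unitary at fixed history length. These results do not constrain a design of given order at late times, which is where a reservoir operates. Structured circuits have been seen numerically to mitigate concentration [7].

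In this work we ask what a reservoir can compute at late times if it is an *exact* design on the whole Hilbert space. We show that such scramblers are universal, in the sense that they can reproduce any other reservoir, and we determine how the cost scales with the design order. Already at $k=2$, this shows that the necessity of symmetries does not follow from the scrambling hypothesis of Ref. [3] when the unitary is fixed.

*Quantum reservoir model —* We use the erase-and-write map of Ref. [1] on $n$ qubits, with $N=2^n$. At step $t$, the first $m$ qubits are replaced by an input state $\rho^I_t$ and the system evolves:

$$\rho_t=U\left(\rho_t^I\otimes \mathrm{Tr}_m\,\rho_{t-1}\right)U^\dagger . \tag{1}$$

The outputs are $\langle O\rangle_t=\mathrm{Tr}(O\rho_t)$. As in Refs. [3,5], the observables are chosen independently of $U$.

The unitary is drawn once from an exact $k$-design. This means that, for $j\le k$, every polynomial homogeneous of degree $j$ in the entries of $U$ and of degree $j$ in their conjugates has its Haar average. The case $k=2$ is the scrambler without symmetries of Ref. [3]. We write $\mathrm{tr}$ for the normalized trace, $\|\cdot\|$ for the operator norm and $\|\cdot\|_1$ for the trace norm.

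*Theory framework —* Call the first $v\ge m$ qubits *visible* and the others *hidden*. A *word* of length $\ell\geq1$ is a product

$$w(U)=U^{e_1}P_1\cdots U^{e_\ell}P_\ell ,\qquad e_i=\pm1,$$

where the $P_i$ are visible Pauli strings and $P_i\ne I$ whenever $e_i\neq e_{i+1}$, with indices modulo $\ell$. Traces of words include the out-of-time-order correlators of the visible qubits. We set

$$\delta(U)=\max_{\ell\le 4k}|\mathrm{tr}\,w(U)|,\qquad B=2^{25vk}. \tag{2}$$

Our first result says that a single unitary with small correlators can be turned into an exact design. All proofs are in the Supplementary Material.

**Lemma 1** (Planting): *Let $N\ge B$ and $\delta(U_0)\le\eta\le1/B$, with $\eta>0$. There is an exact $k$-design such that, with probability at least $1-B/(N\eta)^2$,*

$$U=WQU_0W^\dagger,\qquad \|Q-I\|\le B\eta,$$

*where $Q$ and $W$ are unitary and $W$ acts on the hidden qubits. Moreover, $\|\Gamma Q\Gamma^{-1}\|\le1+B\eta$ for every positive definite hidden operator $\Gamma$ with $\|\Gamma U_0^{\pm1}\Gamma^{-1}\|\le2$.*

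The rotation $W$ has no effect on visible outputs. Still, Lemma 1 cannot be applied directly to a useful reservoir, whose correlators are large. The way around this is that correlators average over the whole Hilbert space, whereas the resets can drive the state into a small part of it.

We therefore add a hidden counter with $L$ positions and use qubit 1 as a *fuel* qubit. Injecting $|0\rangle$ there moves the counter up, and injecting $|1\rangle$ moves it down. The other qubits are scrambled at interior positions and follow a prescribed unitary at the two ends. The ends contribute only $O(k/L)$ to $\delta$, yet a constant fuel state brings every initial condition to one of them.

**Lemma 2** (Hidden counter): *Let $L=2^b$, $\kappa=B^2/L\le1/4$ and $n\ge2b$. Let $S$ be any unitary on the first $n-b$ qubits. There is an exact $k$-design such that, with probability at least $1-1/N$, $U=WU'W^\dagger$ with $W$ hidden and with $U'$ as follows. If qubit 1 always receives $|a\rangle$, $a\in\{0,1\}$, every trajectory of the reservoir $U'$ satisfies*

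$$\big\|\rho_{t+\tau}-\sigma_\tau\otimes|c_a\rangle\langle c_a|\big\|_1\le4\sqrt\kappa+2\tau\kappa\qquad(t\ge3L,\ \tau\ge0).$$

*Here $c_0=L$ and $c_1=1$ label states of the last $b$ qubits. For each $t$, $(\sigma_\tau)$ is a trajectory of the reservoir $S$ driven by the inputs after step $t$.*

The counter length is exponential in the number of visible qubits. Planting a second time removes this cost and gives our main result.

**Theorem 1** (Universality): *Let $1\le m\le r\le v$, $n\ge1000\,kv$ and $2^{-n/100}\le\epsilon\le1$. Let $R$ be any reservoir unitary on qubits $2,\dots,r$, with inputs on qubits $2,\dots,m$. Set*

$$T=2^{200mk+3}\,n^2/\epsilon^2 .$$

*There is an exact $k$-design on $n$ qubits for which the following holds with probability at least $1-2^{-n/2}$. If qubit 1 always receives $|a\rangle$, $a\in\{0,1\}$, then for every initial state, every input series and every $t\ge T$,*

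$$\Big\|\rho_{t+\tau}-|a\rangle\langle a|\otimes\sigma_\tau\otimes|a\rangle\langle a|^{\otimes(v-r)}\otimes\omega_a\Big\|_1\le\epsilon\qquad(0\le\tau\le1/\epsilon). \tag{3}$$

*Here $(\sigma_\tau)$ is a trajectory of $R$ driven by the inputs after step $t$, and $\omega_a$ is a pure hidden state depending only on $U$ and $a$.*

Suppose that $R$ forgets its initial state, so that $\tau\le1/\epsilon$ common inputs bring any two of its states within $\epsilon$. After the washout, the scrambler then reproduces the entire state of $R$ within $2\epsilon$ at all times. Any two states of all $n$ qubits also come within $3\epsilon$. For $\epsilon\le1/2$, each further block of $\lceil T\rceil+\tau$ steps contracts their distance by a factor $3/4$, so the whole reservoir inherits the echo state property.

For instance, $R$ can be the symmetric scrambler or the Ising reservoir of Ref. [3]. It can also be a cyclic shift. In that case an exact 2-design becomes a delay line holding the last $\Omega(n)$ input qubits, after a washout polynomial in $n$.

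We next show that the washout must be exponential in $mk$, and that some bias in the inputs is needed.

**Theorem 2** (Necessity of washout and fuel): *Let $U$ be drawn from any $k$-design, with $k\ge2$ and $n\ge3mk$, and let $\rho_0=I/N$.*

*(a) For every fixed input series, every fixed observable with $\|O\|\le1$ and every $t\geq1$,*

$$\mathbb E\,\big|\langle O\rangle_t-\mathrm{tr}\,O\big|\le2t\cdot2^{-m(k-5)/4}.$$

*The same bound holds for an independent Haar-random pure initial state.*

*(b) Suppose the inputs are independent of each other and of $U$, with mean $I/2^m$. Then, for every Pauli string $O\ne I$ and every $t$,*

$$\mathbb E\,\langle O\rangle_t^2\le2\cdot2^{-m(k-1)/2}.$$

The overhead in qubits is necessary too, whatever the initial state and running time.

**Theorem 3** (Necessity of hidden qubits): *Let $U$ be drawn from any $k$-design. Fix $u$ non-input qubits, with $k\le2^{n-u}$, and a pure state of these qubits. The probability that some trajectory of Eq. (1) has fidelity at least $0.9$ with this state at two consecutive steps is at most*

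$$2^{\,n-(k+1)(u-17)}.$$

Together, Theorems 1 and 3 show that the best $k$-design can hold $\Theta(n/k)$ qubits in a prescribed pure state, once $n/k$ is large.

*Analytical QRC example without symmetries —* We now turn to the task that Ref. [3] solves by conserving $\sum_i\sigma_i^z$.

**Definition 1** (Series discrimination task [3]): *A reservoir with $m=1$ starts in a Haar-random state and receives the same state $|a\rangle$ at every step. The bit $a$ must be determined from the non-input qubits.*

**Proposition 1** (Optimal discrimination time): *Let $k\ge2$ and $n\ge200k+20$.*

*(a) There is an exact $k$-design such that, with probability at least $1-2^{-n}$, one measurement of $\sigma_2^z$ at any step $t\ge2^{100k+12}$ returns $a$ with probability at least $0.9$, for every initial state.*

*(b) For every $k$-design, a fixed two-outcome measurement with average success probability at least $2/3$ requires $t\ge2^{(k-5)/4}/6$.*

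The optimal time is thus $2^{\Theta(k)}$, independently of the reservoir size. This locates the amount of scrambling at which the conclusion of Ref. [3] becomes true for this task.

**Corollary 1** (Threshold for efficient discrimination): *Allow polynomially many runs of polynomial length, each ending in one of polynomially many fixed two-outcome measurements. Allow any post-processing, which may depend on $U$. Some sequence of exact $k(n)$-designs solves the task with probability at least $2/3$ for all large $n$ if and only if $k(n)=O(\log n)$.*

*QRC with circuit reservoirs —* The exact designs above use Haar-random ingredients. If an exponentially small design error is allowed, the whole efficient range can be reached with polynomial-size circuits.

**Proposition 2** (Efficient realization): *For $k=O(\log n)$, there is an ensemble of circuits with $\mathrm{poly}(n)$ gates whose $k$-fold twirl is within $2^{-\Omega(n)}$ of the Haar twirl in diamond norm. Every member solves the task with probability at least $0.9$, using $2^{O(k)}$ steps and one measurement of $\sigma_2^z$.*

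*Discussion and conclusion —* A design condition of fixed order does not limit which reservoirs can be realized at late times. It limits how soon they appear and how many qubits they can occupy. Part of the intuition of Ref. [3] survives: our reservoirs contain a slow variable, the counter. It is written in a basis that changes from sample to sample, and the first $k$ moments of the ensemble carry no trace of it.

The results have limits. Our ensembles are engineered, and we make no claim about few-body Hamiltonians. The constants are not optimized and are far too large for experiments. The growth rate of the discrimination time is determined only between $2^{k/4}$ and $2^{100k}$.

The closest precedent for Lemma 1 is due to Chen *et al.* [8]. They showed that a fully conjugation-invariant ensemble with small $\mathrm{tr}\,U^p$ is an approximate design, by solving a moment problem for its eigenvalues. A full conjugation would destroy the input–output map. Keeping some qubits visible makes the moment problem noncommutative, and we solve it exactly while controlling the long-time dynamics.

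The link between designs and vanishing alternating correlators is developed in Ref. [9]. Ref. [10] makes very accurate approximate designs exact by reweighting. Classical constructions in which limited independence hides atypical global behavior appear in Refs. [11,12]. Our counter is a coined quantum walk [13] whose coin is reset. The geometric decay used for Theorem 2 is the Haar memory decay of Refs. [5,6], which we combine with contractivity to reach times far beyond the design order.

---

# Supplementary Material

## Proofs of the analytical results

### Preliminaries

A *monomial* is a product of visible Pauli strings and *letters* $U^{\pm1}$. Up to phases, monomials form the free product group $\mathbb Z_2^{2v}*\mathbb Z$. The terms *distinct* and *nontrivial* refer to this group.

A nontrivial monomial with at most $\ell$ letters is conjugate to a non-identity Pauli string or to a word of length at most $\ell$. Its trace is therefore zero or a phase times the trace of such a word. There are at most $2^{4v\ell}$ words of length at most $\ell$.

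Replacing letters one at a time gives

$$|\delta(U)-\delta(U')|\le4k\min\left\{\|U-U'\|,\ \frac{2\,\mathrm{rank}(U-U')}{N}\right\}. \tag{S1}$$

For the $p$-th letter $U^{e_p}$ of a monomial $x$, write $x=x_p'x_p''$, cutting just before the letter if $e_p=1$ and just after it if $e_p=-1$. If $\dot U=KU$, then

$$\dot x=\sum_pe_p\,x_p'Kx_p''. \tag{S2}$$

We also use two facts about Eq. (1). A unitary on non-input qubits commutes with the reset, so conjugating $U$ by it conjugates all trajectories. Replacing $U$ by $QU$ adds a trace-norm error of at most $2\|Q-I\|$ per step.

The next estimate is proved by the Schwinger–Dyson method, as in Ref. [14].

**Lemma S1:** *Let $U$ be Haar distributed, let $x$ have at most $\ell$ letters, and let $N\ge2\ell^2$. Then $\mathrm{Var}\,\mathrm{tr}(Ox)\le\ell^2/N^2$ whenever $\|O\|\le1$. If $x$ is nontrivial, then $|\mathbb E\,\mathrm{tr}\,x|\le\ell/N$.*

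*Proof:* Let $H_\alpha$ be a Hilbert–Schmidt orthonormal basis of Hermitian matrices, and let $\partial_\alpha$ be the derivative along $K=iH_\alpha$. The eigenvalues of $-\sum_\alpha\partial_\alpha^2$ are the Casimir values

$$\sum_i\lambda_i^2+\sum_{i<j}(\lambda_i-\lambda_j),\qquad \lambda_1\ge\dots\ge\lambda_N\ \text{integers}.$$

They are at least $N$ unless $\lambda=0$. Hence $\mathrm{Var}f\le N^{-1}\mathbb E\sum_\alpha|\partial_\alpha f|^2$. For $f=\mathrm{tr}(Ox)$, Eq. (S2) gives $\partial_\alpha f=i\,\mathrm{tr}(H_\alpha X)$ with $\|X\|\le\ell$. Thus $\sum_\alpha|\partial_\alpha f|^2\le\ell^2/N$, which proves the variance bound.

For the mean, we use induction on the number $j\le\ell$ of letters, the case $j=0$ being immediate. Up to conjugation and adjoints, we may assume that $x$ is a word starting with $U$. Combine $\sum_\alpha\mathbb E\,\partial_\alpha\mathrm{Tr}(H_\alpha x)=0$ with $\sum_\alpha\mathrm{Tr}(H_\alpha XH_\alpha Y)=\mathrm{Tr}X\,\mathrm{Tr}Y$ to obtain

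$$\mathbb E\,\mathrm{tr}\,x=-\sum_{p=2}^je_p\,\mathbb E\left[\mathrm{tr}\,x_p'\ \mathrm{tr}\,x_p''\right].$$

Both factors are nontrivial. In particular, if $p=j$ and $e_j=-1$, then $x_p''=P_j\neq I$. Each factor is conjugate to a monomial with fewer than $j$ letters. By induction and the variance bound, each term has modulus at most $2\ell^2/N^2$. The sum is at most $2\ell^3/N^2\le\ell/N$. ∎

For a word of length $\ell$, $|\mathrm{tr}\,w|^2$ has degree $\ell$ in $U$ and in $\bar U$. So if $N\ge B$, every $4k$-design satisfies

$$\mathbb E\,\delta(U)^2\le\sum_w\mathbb E|\mathrm{tr}\,w|^2\le\frac{2^{16vk}\cdot32k^2}{N^2}\le\frac B{N^2}. \tag{S3}$$

### Proof of Lemma 1

*Proof:* Set $\ell=2k$. We identify words that differ by a cyclic shift, and consider the $M\le2^{8vk}$ classes of length at most $\ell$. Let $w^*$ be the class of the adjoint of $w$, so that $\mathrm{tr}\,w^*=\overline{\mathrm{tr}\,w}$.

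We first show that any values $\beta_w$ with $|\beta_w|\le\eta$ and $\beta_{w^*}=\bar\beta_w$ are attained as $\mathrm{tr}\,w(QU_0)$, with $Q$ satisfying the stated bounds.

*Step 1: the gradients are almost orthogonal.* Define $\mathcal Dw=\sum_pe_pw_p''w_p'$. By Eq. (S2), the derivative of $\mathrm{tr}\,w$ along $K$ is $\mathrm{tr}(K\,\mathcal Dw)$. Also $\mathcal D(w^*)=-(\mathcal Dw)^\dagger$.

Each term of $\mathcal Dw$ is a reduced monomial that determines the class of $w$. A positive term starts with $U$ and a negative term ends with $U^{-1}$. No term does both, by the definition of a word, so no terms cancel. Consequently,

$$G_{ww'}(U):=\mathrm{tr}\big[\mathcal Dw\,(\mathcal Dw')^\dagger\big]$$

differs entrywise by at most $\ell^2\delta(U)$ from a diagonal matrix with diagonal entries at least $1$. On the open set

$$\Omega=\{U:M\ell^2\delta(U)<1/2\},$$

$G$ is therefore invertible, with $\|G^{-1}\|_{\infty\to\infty}\le2$.

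*Step 2: moving the traces.* On $\Omega$, define $\gamma(U)$ and $K(U)$ by

$$\sum_{w'}G_{ww'}(U)\gamma_{w'}=\beta_w-\mathrm{tr}\,w(U_0),\qquad K=\sum_w\gamma_w(\mathcal Dw)^\dagger .$$

Since $G_{w^*w'^*}=\overline{G_{ww'}}$, we have $\gamma_{w^*}=\bar\gamma_w$, and so $K$ is anti-Hermitian. Also $|\gamma_w|\le4\eta$ and $\|K\|\le4M\ell\eta$.

Solve $\dot U=K(U)U$ with $U(0)=U_0$. For $s\le1$, Eq. (S1) gives $\delta(U(s))\le9M\ell^2\eta$. As $18M^2\ell^4<B$, the solution stays in a compact subset of $\Omega$ and exists up to $s=1$. Along it,

$$\frac d{ds}\mathrm{tr}\,w=\beta_w-\mathrm{tr}\,w(U_0),$$

so $\mathrm{tr}\,w(U(1))=\beta_w$.

*Step 3: size of the correction.* Write $U(s)=Q(s)U_0$ and $\|X\|_\Gamma=\|\Gamma X\Gamma^{-1}\|$. This norm is submultiplicative and equals $1$ on visible Pauli strings. As long as $\|Q^{\pm1}\|_\Gamma\le2$, we have $\|U^{\pm1}\|_\Gamma\le4$ and $\|K\|_\Gamma\le4M\ell\,4^\ell\eta$. Integrating $\dot Q=KQ$ and $\frac{d}{ds}Q^{-1}=-Q^{-1}K$ gives

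$$\|Q^{\pm1}-I\|_\Gamma\le8M\ell\,4^\ell\eta<B\eta\le1 .$$

By continuity this holds up to $s=1$. The choice $\Gamma=I$ gives the unweighted bound.

*Step 4: the design.* Draw a Haar unitary $V$. If $\delta(V)\le\eta$, apply the above with $\beta_w=\mathrm{tr}\,w(V)$ and set $V'=Q(1)U_0$. Otherwise set $V'=V$. By Eq. (S3), the second case has probability at most $B/(N\eta)^2$. Output $U=WV'W^\dagger$, with $W$ an independent Haar unitary on the hidden qubits.

View $V'$ and $V'^\dagger$ as $2^v\times2^v$ arrays of hidden operators. A product of $p\le2k$ entries of $U$ and $\bar U$ is an entry of

$$W^{\otimes p}(X_1\otimes\dots\otimes X_p)W^{\dagger\otimes p},$$

where the $X_i$ are such blocks. By Schur–Weyl duality, averaging over $W$ projects orthogonally onto the span of the permutation operators. The average thus depends only on traces of products of at most $2k$ blocks.

These traces are linear combinations of traces of monomials with at most $2k$ letters, which agree for $V'$ and $V$. Hence $U$ has the same moments of total degree at most $2k$ as $WVW^\dagger$, which is Haar distributed. ∎

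### Proof of Lemma 2

*Proof:* Label the basis of the last $b$ qubits by $j=1,\dots,L$. These qubits are hidden, because $n-b\ge b\ge v$. Let $C$ act on qubit 1 and the counter as the cycle

$$|0,1\rangle\to|0,2\rangle\to\dots\to|0,L\rangle\to|1,L\rangle\to\dots\to|1,1\rangle\to|0,1\rangle .$$

For a unitary $V$ on the first $n-b$ qubits, define

$$U_0=FC,\qquad F=V\otimes\sum_{1<j<L}|j\rangle\langle j|+S\sigma_1^x\otimes\big(|1\rangle\langle1|+|L\rangle\langle L|\big).$$

When qubit 1 is in $|a\rangle$ and the counter is at $c_a$, $U_0$ applies $S$ and leaves the counter in place.

*Planting.* Let $\tilde C$ shift the counter by $\pm1$ modulo $L$ according to qubit 1, and let $\tilde U=(V\otimes I)\tilde C$. The operators $U_0$ and $\tilde U$ differ on only four of the $2L$ values of qubit 1 and the counter. Thus $\mathrm{rank}(U_0-\tilde U)\le2N/L$.

In the Fourier basis of the counter, $\tilde U=\bigoplus_\theta Ve^{i\theta\sigma_1^z}$. If $V$ is Haar distributed, so is each block, and Eq. (S3) gives $\mathbb E\,\delta(\tilde U)\le\sqrt B/2^{n-b}\le\sqrt B/L$. By Eq. (S1), we can fix $V$ so that

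$$\delta(U_0)\le(\sqrt B+16k)/L\le B/L .$$

Apply Lemma 1 with $\eta=B/L$. With failure probability at most $L^2/(BN^2)\le1/N$, it gives $U'=QU_0$ with $\|Q-I\|\le\kappa$.

*Reaching the end.* This norm bound alone does not control $L$ steps, so we use the weighted bound. Take $a=0$, the other case being symmetric, and define

$$Y=\sum_j4^{L-j}|j\rangle\langle j|,\qquad\Gamma=Y^{1/2}.$$

The permutation $C$ moves the counter by at most one position, and $F$ commutes with $\Gamma$. Hence $\|\Gamma U_0^{\pm1}\Gamma^{-1}\|\le2$, and Lemma 1 gives $Q^\dagger YQ\le(1+\kappa)^2Y$.

When qubit 1 is in $|0\rangle$, $U_0^\dagger YU_0$ acts as $\max(Y/4,1)\le(Y+3)/4$. The reset does not change $\langle Y\rangle$. So $z_t=\langle Y\rangle_t-1\geq0$ obeys

$$z_{t+1}\le(1+\kappa)^2(1+z_t/4)-1\le3\kappa+z_t/2 .$$

Since $z_0\le4^L$, we get $z_t\le6\kappa+2^{-L}\le7\kappa$ for $t\ge3L$.

Away from position $L$ we have $Y-1\ge3$, so the counter is elsewhere with probability at most $7\kappa/3$. By the gentle measurement inequality, $\rho_t$ is within $2\sqrt{7\kappa/3}\le4\sqrt\kappa$ of a state $\sigma_0\otimes|L\rangle\langle L|$. From this state, $U_0$ runs the reservoir $S$ exactly. Each step with $U'$ adds an error of at most $2\kappa$. ∎

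### Proof of Theorem 1

*Proof:* We first drive the state into a small subspace, keeping only the input qubits visible. We then move this subspace onto the desired qubits by a low-rank rotation and plant again.

*First planting.* Apply Lemma 2 with design order $4k$ and $m$ visible qubits, so that $\kappa=2^{200mk}/L$. Take the least $L=2^b$ with $\kappa\le(\epsilon/n)^2$. Then

$$L\le2^{200mk+1}n^2/\epsilon^2\le2^{n/4},$$

using $mk\le n/1000$, $\epsilon\ge2^{-n/100}$ and $\log_2n\le n/100$.

Let $S$ be the product of $R$ and a cyclic shift of qubits $1,r+1,\dots,n-b$. After $n$ steps of the reservoir $S$, all the shifted qubits are in $|a\rangle$. Put $T_0=3L+n\le T$. For $\tau\le1/\epsilon$, every trajectory of $U'$ at step $T_0+\tau$ is therefore within

$$4\sqrt\kappa+2(n+1/\epsilon)\kappa\le\epsilon/2$$

of

$$|a\rangle\langle a|\otimes\sigma_\tau\otimes|a\rangle\langle a|^{\otimes(n-b-r)}\otimes|c_a\rangle\langle c_a|,$$

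where $(\sigma_\tau)$ is a trajectory of $R$.

From now on, $\delta$ and $B$ refer to order $k$ and $v$ visible qubits, so $B\le N^{1/40}$. The ensemble just built is a $4k$-design. By Eq. (S3), a sample has $\delta\le2\sqrt B/N$ with probability at least $3/4$. Fix a sample $U_1=WU'W^\dagger$ having both this property and the one above.

*Rotation.* For $a\in\{0,1\}$ and any state $|\psi\rangle$ of qubits $m+1,\dots,r$, prescribe

$$J\,W\,|\psi\rangle|a\rangle^{\otimes(n-b-r)}|c_a\rangle=|\psi\rangle|a\rangle^{\otimes(n-r)} .$$

This is an isometry between two subspaces of dimension $2^{r-m+1}$. Extend it to a unitary $J$ on the non-input qubits that is the identity on the orthogonal complement of their span. On all $n$ qubits, $\mathrm{rank}(J-I)\le2^{r+2}$.

Let $U_0=JU_1J^\dagger$. Every trajectory of $U_0$ satisfies Eq. (3) at $t=T_0$, with error $\epsilon/2$ and hidden state $|a\rangle^{\otimes(n-v)}$. Since $\mathrm{rank}(U_0-U_1)\le2^{r+3}$, Eq. (S1) gives

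$$\delta(U_0)\le\frac{2\sqrt B+k\,2^{r+6}}N\le\frac BN\le N^{-1/2}.$$

*Second planting.* Apply Lemma 1 with $\eta=N^{-1/2}$. We obtain an exact $k$-design such that, except with probability $B/N\le2^{-n/2}$,

$$U=W'QU_0W'^\dagger,\qquad\|Q-I\|\le N^{-19/40}.$$

Given $t\ge T$, compare the reservoirs $QU_0$ and $U_0$ started from the same state at step $t-T_0$. Over the next $T_0+\tau\le5L$ steps, they separate by at most $10LN^{-19/40}\le10N^{-9/40}\le\epsilon/2$. This proves Eq. (3), with $\omega_a$ the projector onto $W'|a\rangle^{\otimes(n-v)}$. ∎

### Proof of Theorem 2

*Proof:* Let $d=2^m$ and $j=\lfloor k/2\rfloor$, so that $N\ge d^{6j}\ge32j^2$. Every second moment computed below has degree at most $2j\le k$ and equals its Haar value.

Expand $d\rho^I=\sum_Py_PP$ in Pauli strings of the input qubits. Then $\sum_Py_P^2\le d$ and $\sum_P|y_P|\le d^{3/2}$. The reset acts as

$$X\mapsto d^{-2}\sum_{P,P'}y_{P'}\,P'PXP. \tag{S4}$$

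Suppose $X$ is a combination of distinct reduced monomials, each starting and ending with a letter. All monomials produced by Eq. (S4) are then distinct. The sum of squared moduli of the coefficients is multiplied by at most $1/d$, and the sum of moduli by at most $d^{3/2}$. The same holds for the adjoint map.

(a) Let $\Phi_t$ be the channel of step $t$. Telescoping gives

$$N\rho_t=I+\sum_{s=1}^t\Delta_{s,t},\qquad\Delta_{s,t}=\Phi_t\cdots\Phi_{s+1}\big[U(d\rho_s^I-I)U^\dagger\big].$$

Call $i=t-s+1$ the age of a term. A term of age $i$ is a combination of monomials with $i$ letters $U$ followed by $i$ letters $U^{-1}$, with a non-identity Pauli string in the middle. Its coefficients have squared sum at most $d^{2-i}$ and absolute sum at most $d^{3i/2}$.

At age $j$, Lemma S1 gives

$$\mathbb E\,\mathrm{tr}\,\Delta^2\le d^{2-j}+4j\,d^{3j}/N\le2d^{2-j}.$$

Hence $\mathbb E\,\mathrm{tr}|\Delta|\le\sqrt2\,d^{1-j/2}$. For every $U$, later channels contract the trace norm. So every term of age at least $j$ satisfies $\mathbb E|\mathrm{tr}(O\Delta)|\le\sqrt2\,d^{1-j/2}$.

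Now let $x$ be a monomial in a younger term. The Haar mean of $x$ is invariant under unitaries on the non-input qubits, so

$$\mathbb E\,\mathrm{tr}(Ox)=\sum_P\mathrm{tr}(OP)\,\mathbb E\,\mathrm{tr}(Px).$$

Here $\sum_P|\mathrm{tr}(OP)|\le d$ and each $Px$ is nontrivial. By Lemma S1, the root mean square of $\mathrm{tr}(Ox)$ is at most $2j(d+1)/N$. A younger term thus contributes at most $3j\,d^{1+3j/2}/N\le d^{1-j/2}$.

Summing over $s$ gives $\mathbb E|\langle O\rangle_t-\mathrm{tr}\,O|\le\sqrt2\,t\,d^{1-j/2}$. For a Haar-random initial state $\psi$, the output is $\langle\psi|O'|\psi\rangle$ with $\|O'\|\le1$. It differs from $\mathrm{tr}\,O'$ by at most $N^{-1/2}\le\frac12d^{1-j/2}$ in root mean square. In both cases the claim follows from $j\ge(k-1)/2$.

(b) Prepending inputs $I/d$ leaves $\rho_0$ unchanged, so we may assume $t\ge j$. Let $O_j$ be $O$ evolved backwards through the last $j$ steps. Then $\langle O\rangle_t^2\le\mathrm{Tr}(O_j^2\rho_{t-j})$. Averaging over the earlier inputs replaces $\rho_{t-j}$ by $I/N$.

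In the Haar average of $\mathrm{tr}\,O_j^2$, we may rotate the non-input qubits so that $O$ is a Pauli string on the first $m+1$ qubits. The coefficient bounds and Lemma S1 then give

$$\mathbb E\langle O\rangle_t^2\le\mathbb E\,\mathrm{tr}\,O_j^2\le d^{-j}+4j\,d^{3j}/N\le2d^{-j}.\qquad∎$$

### Proof of Theorem 3

*Proof:* Let $\Pi$ project the $u$ qubits onto the given state, and let $D=2^{n-u}$ be its rank. The reset does not change $\langle\Pi\rangle$. So if such a trajectory exists, some state $\rho$ satisfies $\mathrm{Tr}(\Pi\rho)\ge0.9$ and $\mathrm{Tr}(\Pi U\rho U^\dagger)\ge0.9$. In Hilbert–Schmidt norm,

$$\sqrt{0.9}\le\|\Pi U\rho^{1/2}\|_2\le\|\Pi U\Pi\|+\sqrt{0.1}.$$

Thus $\|\Pi U\Pi\|\ge1/2$ and $\mathrm{Tr}(\Pi U\Pi U^\dagger)^k\ge4^{-k}$. By Markov's inequality and the design property, this has probability at most

$$4^k\,\mathbb E_{\rm Haar}\mathrm{Tr}(\Pi U\Pi U^\dagger)^k\le4^kD\ \mathbb E_{\rm Haar}\|\Pi U\Pi\|^{2k}.$$

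The unit sphere in the range of $\Pi$ has a $1/4$-net with at most $9^{2D}$ points, and $\|\Pi U\Pi\|\le2\max|\langle x|U|y\rangle|$ over pairs of net points [15]. For unit vectors,

$$\mathbb E_{\rm Haar}|\langle x|U|y\rangle|^{2D}=\binom{N+D-1}{D}^{-1}\le(D/N)^D .$$

It follows that $\mathbb E_{\rm Haar}\|\Pi U\Pi\|^{2D}\le(4\cdot9^4\,2^{-u})^D\le2^{(15-u)D}$. Since $k\le D$, Jensen's inequality bounds the $2k$-th moment by $2^{(15-u)k}$. The probability is at most $2^{n-u+(17-u)k}\le2^{n-(k+1)(u-17)}$. ∎

### Proof of Proposition 1 and Corollary 1

*Proof:* For part (a), apply Lemma 2 with $m=1$, $v=2$ and $b=100k+10$, so that $\kappa=2^{-10}$. Let $S$ swap qubits 1 and 2, and take $\tau=1$. At every step after $3L$, qubit 2 is within trace norm $4\sqrt\kappa+2\kappa<0.2$ of $|a\rangle\langle a|$. This qubit is visible, so $W$ does not affect it.

For part (b), a two-outcome measurement corresponds to an observable with $\|O\|\le1$. Its success probability is at most

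$$\tfrac12+\tfrac14\,\mathbb E\big|\langle O\rangle_t^{a=0}-\langle O\rangle_t^{a=1}\big|\le\tfrac12+t\,2^{-(k-5)/4},$$

by Theorem 2(a).

Part (a) gives the "if" direction of Corollary 1. For the converse, apply Theorem 2(a) with order $k'=\min\{k,\lfloor n/3\rfloor\}$. Sum the bound over all allowed measurements, steps and runs. The mean total variation distance between the measurement records for $a=0$ and $a=1$, conditioned on $U$ and the initial states, is at most $\mathrm{poly}(n)\,2^{-k'/4}$. If $k/\log n$ is unbounded, this tends to zero along a subsequence, and no post-processing succeeds. ∎

### Proof of Proposition 2

*Proof:* Repeat the construction of Proposition 1(a) at order $2k$, on $400k+20$ qubits. In Step 2 of the proof of Lemma 1, choose $\beta=0$. The bounds on $Q$ are unchanged. We obtain a single unitary $U_c$ that solves the task in $2^{O(k)}$ steps and satisfies $\mathrm{tr}\,w(U_c)=0$ for all words of length at most $4k$. It acts on $O(k)$ qubits, so it has a circuit with $2^{O(k)}=\mathrm{poly}(n)$ gates.

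Let $U_0=U_c\otimes I$ on $n$ qubits. Then $\delta(U_0)=0$, and $WU_0W^\dagger$ solves the task for every hidden $W$.

Apply Lemma 1 with $\eta=N^{-1/2}$. Its Step 4 couples $WU_0W^\dagger$, with $W$ Haar distributed, to an exact $k$-design. The two unitaries are within $BN^{-1/2}$ in norm, except with probability $B/N$. Their $k$-fold twirls therefore differ in diamond norm by at most

$$2kBN^{-1/2}+2B/N=2^{-\Omega(n)}.$$

It remains to replace $W$ by a circuit. Local random circuits with $\mathrm{poly}(n,k)\log(1/\epsilon')$ gates reproduce every Haar moment of degree $2k$ in $W$ and $2k$ in $\bar W$ to accuracy $\epsilon'$ [16]. The $k$-fold twirl has $N^{4k}$ matrix elements. Each is a combination of $N^{O(k)}$ such moments, with coefficients of modulus at most one. Taking $\epsilon'=N^{-ck}$ with a large enough constant $c$ adds a diamond-norm error of at most $1/N$, and keeps the gate count polynomial. ∎
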